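# Sharp Radii of Convergence for the Second Degree and Levenberg–Marquardt Methods with Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to absolute constant factors, the worst case radius of convergence of the second degree method of Hettlich and Rundell for every pair of constant Tikhonov parameters. The worst case is taken over twice continuously differentiable operators between Hilbert spaces which have a bounded derivative and satisfy the strong tangential cone condition, with both constants normalised to one. If predictor and corrector share a parameter $\alpha\le1$, the radius has the order $\alpha^{(\sqrt5-1)/4}$, whereas the original theorem guarantees at most $\alpha^2$. The stationary Levenberg–Marquardt method has the same exponent. For unequal parameters the radius is given by a formula involving the Fibonacci numbers. On a ball of this order, and for sufficiently small noise, the discrepancy principle yields a regularisation method.

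**Keywords:** Nonlinear ill-posed problems, Halley's method, tangential cone condition, radius of convergence

**AMS subject classification:** 65J15, 65J20, 47J06

## 1 Introduction

Consider an equation

$$F(x)=g \tag{1.1}$$

between real Hilbert spaces $X$ and $Y$, with a solution $\hat x$ and data satisfying $\|g^\delta-g\|\le\delta$. Hettlich and Rundell [4] introduced an iteration for (1.1) which uses $F''$ and needs only two linear solves per step. At the current iterate $x$ put $A=F'[x]$ and $r=g^\delta-F(x)$. A predictor

$$\tilde h=(A^*A+\alpha_1I)^{-1}A^*r \tag{1.2}$$

is followed by the corrector

$$T=A+\tfrac12F''[x](\tilde h,\cdot),\qquad h=(T^*T+\alpha_2I)^{-1}T^*r,\qquad x_+=x+h. \tag{1.3}$$

The parameters $\alpha_1,\alpha_2>0$ are held constant. We also admit $\alpha_1=\infty$, meaning $\tilde h=0$. This is the stationary Levenberg–Marquardt method.

The analysis in [4] rests on the strong tangential cone condition

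$$\|F(y)-F(x)-F'[x](y-x)\|\le C\|y-x\|\,\|F(y)-F(x)\| \tag{1.4}$$

and on bounds $\|F'\|\le C'$, $\|F''\|\le C''$. Rescaling, which divides the parameters by $C'^2$, gives $C=C'=1$. One may then take $C''=2$. In these units Theorem 2.2 of [4] proves convergence on a ball of radius less than $\alpha_1\alpha_2/((1+\alpha_1)(1+\alpha_2))$. The computations in [4] suggest that much more is true. They succeed with small parameters, and section 7 of that paper reports that the predictor tolerates less regularisation than a Newton scheme would need on its own.

The first degree theory has a similar restriction. Hanke [2] adapts the Levenberg–Marquardt parameter in every step. When his monotonicity argument is used with prescribed parameters, as in [1] and [7], it requires $\alpha>q\|F'\|^2/(1-q)$, where $q$ exceeds the cone constant on the ball in question. Under (1.4) this gives a radius of order $\alpha$. Kaltenbacher [5, 6] proved convergence and rates for a different second degree scheme, which is anchored at the starting guess and has decreasing parameters, under source or range invariance conditions. We know of no earlier result giving the true dependence of the radius on constant parameters for either method.

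We determine this dependence up to absolute constants. For $\alpha\le 1$, three special cases are as follows.

| parameters | order of the earlier guarantee | order of the worst case radius |
|---|---|---|
| $\alpha_1=\alpha$, $\alpha_2\ge1$ | $\alpha$ | $\alpha^{1/4}$ |
| $\alpha_1=\alpha_2=\alpha$ | $\alpha^2$ | $\alpha^{(\sqrt5-1)/4}$ |
| $\alpha_1=\infty$, $\alpha_2=\alpha$ | $\alpha$ | $\alpha^{(\sqrt5-1)/4}$ |

The irrational exponent comes from an initial phase in which the error grows while the residual falls. An error of size $E$ and a residual of size $S$ leave a linearisation defect $ES$. The regularised inverse can turn this into a new error $E_+=ES/\sqrt\alpha$, and a step of that length can leave a residual $S_+=E_+S$. In logarithms this is the Fibonacci recursion. The main work is to show that the corrector does no worse than this recursion, and that one operator satisfying (1.4) can follow it through arbitrarily many steps.

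Section 2 states the result and proves convergence. Sections 3 and 4 construct two families of examples, which are joined in section 5. Section 6 draws some consequences and indicates what is left open.

## 2 The radius of convergence

Let $U$ be the open unit ball about $\hat x$. We write $\mathcal F$ for the class of all $F\in C^2(U,Y)$, with arbitrary $X$ and $Y$, such that $F(\hat x)=g$, $\|F'\|\le1$, and (1.4) holds on $U$ with $C=1$.

The *radius of convergence* $R(\alpha_1,\alpha_2)$ is the supremum of all $R\le1$ with the following property: for every $F\in\mathcal F$ and $\|x_0-\hat x\|<R$, the iterates for exact data remain in $U$ and converge to a solution.

Let $f_0=0$, $f_1=1$, $f_{n+1}=f_n+f_{n-1}$ be the Fibonacci numbers. Throughout we set

$$b=\min\{\sqrt{\alpha_2},1\},\qquad a=\min\{\sqrt{\alpha_1},b\},$$

$$\rho_k=\Big(a^{f_{2k+1}}\sqrt{b/a}\Big)^{1/f_{2k+2}},\qquad \rho=\sup_{k\ge0}\rho_k. \tag{2.1}$$

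**Theorem 2.1** *There are absolute constants $K_1,K_2>0$ such that*

$$K_1\rho\le R(\alpha_1,\alpha_2)\le K_2\rho$$

*for all $0<\alpha_1\le\infty$ and $0<\alpha_2<\infty$.*

If $a=b$, then $\rho=b^{(\sqrt5-1)/2}$, since $f_{2k+1}/f_{2k+2}$ decreases to $(\sqrt5-1)/2$. If $b=1$, then $\rho=\rho_0=\sqrt a$, since $2f_{2k+1}-1\ge f_{2k+2}$. These two observations give the table above.

The numbers $\rho_k$ belong to the recursion

$$E_0=S_0=t,\qquad E_{k+1}=E_kS_k/a,\qquad S_{k+1}=E_{k+1}S_k. \tag{2.2}$$

In the sequence $E_0,\,S_0/a,\,E_1,\,S_1/a,\dots$ each term is the product of the two preceding ones. Hence $S_k=t^{f_{2k+2}}a^{1-f_{2k+1}}$, and $\rho_k$ is the value of $t$ for which $S_k=\sqrt{ab}$.

The lower bound in Theorem 2.1 is contained in the next result. For noisy data we stop at the first index $n(\delta)$ at which $\|g^\delta-F(x_n^\delta)\|\le\tau\delta$.

**Theorem 2.2** *For every $\tau>1$ there is $\varepsilon>0$, depending only on $\tau$, such that the following holds for all $\alpha_1,\alpha_2$, all $F\in\mathcal F$ and all $x_0$ with $\|x_0-\hat x\|\le\varepsilon\rho$.*

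*a) For exact data the iterates remain in $U$ and converge to a solution $x^*$.*

*b) If $0<\delta\le\varepsilon^2a\rho$, the iterates remain in $U$ up to a finite stopping index $n(\delta)$. Moreover $x^\delta_{n(\delta)}\to x^*$ as $\delta\to0$.*

The proof requires three lemmas. All constants implied by $O(\cdot)$ are absolute.

**Lemma 2.3** *a) If $F\in\mathcal F$ and $A=F'[x]$, then*

$$\|F''[x](h,k)\|\le\|h\|\,\|Ak\|+\|k\|\,\|Ah\|. \tag{2.3}$$

*b) If $F\in C^2(U,Y)$ and $\|F''[x](h,h)\|\le\frac14\|h\|\,\|F'[x]h\|$ for all $x\in U$, $h\in X$, then (1.4) holds on $U$ with $C=1$.*

**Proof:** a) Put $y=x+th$ in (1.4) and let $t\to0$. For every $s>0$ this gives

$$\|F''[x](h,h)\|\le2\|h\|\|Ah\|\le q_s(h):=s\|h\|^2+s^{-1}\|Ah\|^2 .$$

Polarisation yields $\|F''[x](h,k)\|\le\frac12(q_s(h)+q_s(k))$. Replacing $(h,k)$ by $(\lambda h,k/\lambda)$ improves the bound to $\sqrt{q_s(h)q_s(k)}$. Its infimum over $s$ is the right hand side of (2.3).

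b) Let $h=y-x$, $\psi(t)=F'[x+th]h$ and $s=\|h\|/4\le\frac12$. Then $\|\psi'\|\le s\|\psi\|$. Gronwall's inequality gives $\|\psi(t)-\psi(0)\|\le(e^{st}-1)\|\psi(0)\|\le2st\|\psi(0)\|$ on $[0,1]$. The left hand side $\Delta$ of (1.4) therefore satisfies

$$\Delta\le s\|\psi(0)\|\le s\big(\|F(y)-F(x)\|+\Delta\big).$$

Thus $\Delta\le2s\|F(y)-F(x)\|$. $\square$

The corrector $h$ minimises $J(k)=\|r-Tk\|^2+\alpha_2\|k\|^2$, and

$$J(k)=J(h)+\|T(k-h)\|^2+\alpha_2\|k-h\|^2. \tag{2.4}$$

With $\ell=r-Th$ we have $h=T^*\ell/\alpha_2$. The norms of $\ell$, $Th$ and $A\tilde h$ are at most $\|r\|$.

Fix a solution $z$ with $\|z-\hat x\|\le\frac12$, and put

$$e=z-x,\qquad W(x)^2=\|e\|^2+\frac{\|r\|^2}{\alpha_2},\qquad p=\|e\|+\frac{\|e\|\|r\|+\delta}{a}.$$

**Lemma 2.4** *There are absolute constants $p_0>0$ and $K\ge1$ with the following property. If $F\in\mathcal F$, $\delta\le\|r\|$ and $p\le p_0$, then $x_+\in U$ and*

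$$\|\tilde h\|\le2p,\qquad\|z-x_+\|\le Kp, \tag{2.5}$$

$$\sqrt{\alpha_2}\,W(x_+)\le K\big(\sqrt{\alpha_2}\,\|e\|+p\|r\|+\delta\big), \tag{2.6}$$

$$\alpha_2W(x_+)^2\le\alpha_2\|e\|^2+\delta^2+Kp\|r\|^2. \tag{2.7}$$

**Proof:** Let $p_0\le\frac12$, $B=F''[x]$ and $d=r-Ae$. By (1.4),

$$\|d\|\le\delta+2\|e\|\|r\|\le2ap,\qquad\|Ae\|\le3\|r\|.$$

Split $\tilde h=e'+w$, where $e'=(A^*A+\alpha_1I)^{-1}A^*Ae$ and $w=(A^*A+\alpha_1I)^{-1}A^*d$. Both vanish if $\alpha_1=\infty$. Otherwise the spectral theorem gives

$$\|e'\|,\ \|e-e'\|\le\|e\|,\qquad\|Ae'\|\le\|Ae\|,\qquad\|A(e-e')\|\le\tfrac12\sqrt{\alpha_1}\,\|e\|,$$

$$\|Aw\|\le\|d\|,\qquad\|w\|\le\|d\|/(2\sqrt{\alpha_1})\le p.$$

In particular $\|\tilde h\|\le2p$.

The decisive observation is that $e-w$, in which the predictor's error $w$ has its sign reversed, almost solves the corrector equation. By the symmetry of $B$,

$$T(e-w)-r=-d-Aw+\tfrac12\big[B(e',e)+B(w,e-e')-B(w,w)\big].$$

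By (2.3) the three terms in brackets are bounded by $6\|e\|\|r\|$, $2\|e\|\|d\|$ and $2p\|d\|$. The whole expression is thus $O(ap)$. Since $J(h)\le J(e-w)$ and $a\le\sqrt{\alpha_2}$, we obtain $\|h\|=O(p)$. This proves (2.5). For small $p_0$ it also gives $x_+\in U$ and $\|h\|\le\frac12$.

Next, (2.3) shows that $\|Th-Ah\|\le p\|Ah\|+\frac12\|h\|\|r\|$. Together with $\|Th\|\le\|r\|$ this yields $\|Ah\|=O(\|r\|)$ and $\|Th-Ah\|=O(p\|r\|)$. By (1.4) we have $\|F(x_+)-F(x)-Ah\|\le2\|h\|\|Ah\|$. Consequently

$$\|g^\delta-F(x_+)\|\le\|\ell\|+O(p\|r\|). \tag{2.8}$$

Finally, $\|r-Te\|\le\|d\|+\frac12\|B(\tilde h,e)\|\le\delta+O(p\|r\|)$. Taking $k=e$ in (2.4) therefore gives

$$\alpha_2\|z-x_+\|^2+\|\ell\|^2\le\alpha_2\|e\|^2+\big(\delta+O(p\|r\|)\big)^2. \tag{2.9}$$

Since $\|\ell\|$ and $\delta$ are at most $\|r\|$, the estimates (2.8) and (2.9) imply (2.6) and (2.7). $\square$

Inequalities of the type (2.9) underlie the monotonicity results of [2, 4]. There one needs a lower bound for $\|\ell\|$, which forces $\alpha_2$ to be large. Including the residual in $W$ avoids this.

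**Lemma 2.5** *For $\tau>1$ there is $\varepsilon_1\in(0,\frac12]$, depending only on $\tau$, with the following property. If $F\in\mathcal F$, $\delta\le\varepsilon_1a$, $\|r\|\ge\tau\delta$ and $W(x)\le\varepsilon_1\sqrt{a/b}$, then $p\le p_0$ and*

$$W(x_+)^2\le W(x)^2-\frac{1-\tau^{-2}}{2\alpha_2}\|r\|^2 .$$

**Proof:** We have $\|r\|\le2\varepsilon_1\sqrt{ab}$. For $\alpha_2\le1$ this follows from $\|r\|\le bW(x)$. For $\alpha_2>1$ it follows from $b=1$ and $\|r\|\le\|e\|+\delta$. Hence $p\le4\varepsilon_1$. Choose $\varepsilon_1$ with $4\varepsilon_1\le p_0$ and $4K\varepsilon_1\le\frac12(1-\tau^{-2})$, and apply (2.7). $\square$

**Proof of Theorem 2.2.** Take $z=\hat x$ and $0\le\delta\le\varepsilon^2a\rho$, and write $e_k$, $r_k$ for the errors and residuals. We first show that, unless the iteration has stopped earlier, some iterate satisfies

$$W(x_n)\le\varepsilon_1\sqrt{a/b}. \tag{2.10}$$

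If $\alpha_2>1$, then $W(x_0)\le3\varepsilon\sqrt a$, so that $n=0$ will do for small $\varepsilon$.

Let $\alpha_2=b^2\le1$. Choose $m$ with $\rho_m\ge\rho/2$ and start (2.2) at $t=\rho_m$. Put $L=2K$, and let $n\le m$ be the first index with $S_n\le L\sqrt{ab}$. For $k<n$ we have $S_k>L\sqrt{ab}\ge La$, and hence

$$E_k\le E_{k+1}/L,\qquad bE_k=S_{k+1}\,ab/S_k^2\le S_{k+1}/L^2 .$$

If $n\ge1$, then also $E_n=S_n/S_{n-1}<1$.

Put $\kappa=4\varepsilon$ and assume $\kappa\le\min\{p_0,1/(4K)\}$. We claim that $\|e_k\|\le\kappa E_k$ and $\|r_k\|\le\kappa S_k$ for $k\le n$. This holds for $k=0$, and moreover $\delta\le\kappa^2aE_0$. If it holds for some $k<n$, then

$$p\le\kappa E_{k+1}(L^{-1}+2\kappa)\le p_0,\qquad b\|e_k\|+p\|r_k\|+\delta\le\kappa S_{k+1}(L^{-2}+2\kappa).$$

Lemma 2.4 gives $\|e_{k+1}\|\le\kappa E_{k+1}$ and $\|r_{k+1}\|\le bW(x_{k+1})\le\kappa S_{k+1}$, which proves the claim. Including the case $n=0$, we obtain $bW(x_n)\le2\kappa S_n\le2\kappa L\sqrt{ab}$. This implies (2.10) for small $\varepsilon$. From this index on, Lemma 2.5 applies at every step.

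a) Let $\delta=0$. Then $W(x_j)$ converges and $\sum\|r_j\|^2<\infty$, so $\|e_j\|$ converges too. We conclude by the argument of Hanke, Neubauer and Scherzer [3], also used in [4].

For $n\le i<i'$ choose $l\in[i,i']$ with the smallest residual. For $j\in[i,i']$ write $e_l=e_j-(x_l-x_j)$. Then (1.4) gives $\|F'[x_j]e_l\|=O(\|r_j\|)$, and (2.3) and (2.5) give $\|T_je_l\|=O(\|r_j\|)$. Hence

$$|(h_j,e_l)|=\alpha_2^{-1}|(\ell_j,T_je_l)|=O(\|r_j\|^2/\alpha_2).$$

It follows that

$$\|e_i-e_l\|^2=\|e_i\|^2-\|e_l\|^2-2\sum_{j=i}^{l-1}(h_j,e_l)$$

tends to zero as $i\to\infty$, uniformly in $i'$. The same holds for $\|e_{i'}-e_l\|^2$. Thus $(x_j)$ is a Cauchy sequence. Its limit $x^*$ is a solution with $\|x^*-\hat x\|\le\frac12$.

b) After (2.10), each step before termination lowers $W^2$ by at least $(\tau^2-1)\delta^2/(2\alpha_2)$. So $n(\delta)$ is finite. For fixed $j$ the iterate $x_j^\delta$ tends to $x_j$ as $\delta\to0$, by continuity. It suffices to consider sequences $\delta\to0$ along which $n(\delta)$ is constant or tends to infinity.

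If $n(\delta)=j$ is constant, then $F(x_j)=g$, and so $x_j=x^*$. If $n(\delta)\to\infty$, form $W$ with $z=x^*$. Given $0<\varepsilon'<\varepsilon_1\sqrt{a/b}$, choose $j$ with $W(x_j)<\varepsilon'$ for exact data. For small $\delta$ the same inequality holds for the noisy iterate, and $n(\delta)>j$. Lemma 2.5 then gives $\|x^*-x^\delta_{n(\delta)}\|<\varepsilon'$. $\square$

## 3 A planar example

In all examples $\hat x=0$, $g=0$, the data are exact, and $c=1/100$. We say that the iteration *fails* if an iterate leaves $U$ or if the residuals are bounded away from zero.

A $C^\infty$ map from the unit ball of a Euclidean space into another Euclidean space will be called *tame* if

$$F(0)=0,\qquad\|F'\|\le\tfrac12,\qquad\|F''[x](h,h)\|\le\tfrac18\|h\|\,\|F'[x]h\|.$$

Tame maps belong to $\mathcal F$ by Lemma 2.3. A direct product of tame maps is tame, and the iteration acts on its factors separately.

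In the first example a large predictor reverses the sign of $T$ in one direction. Fix an even function $\chi\in C^\infty(\mathbb R)$ which vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. With a constant $\Lambda$ to be chosen, put

$$N=1+24/c,\qquad\sigma=cb,\qquad\zeta_0=\Lambda\sqrt{a/b},\qquad y_0=\sigma\zeta_0,$$

and define

$$\Psi(\zeta,\eta)=\big(y,\ a\eta-Na\chi(y/y_0)\big),\qquad y=\frac{\sigma\zeta}{1+c\eta}. \tag{3.1}$$

**Lemma 3.1** *There is an absolute constant $\Lambda>1$ such that, whenever $\zeta_0\le1$, the map $\Psi$ is tame and has the following property. Every step which starts at a point with $|y|\ge y_0$ and ends in the unit disc increases $|y|$.*

**Proof:** Since $\zeta_0\le1$, we have $a<b$ and therefore $\alpha_1=a^2$. Moreover

$$\frac a\sigma\le\frac a{y_0}\le\frac{a\sigma}{y_0^2}=\frac1{c\Lambda^2}. \tag{3.2}$$

Put $D=1+c\eta$ and $\omega=y'h$. Then

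$$\omega=(\sigma h_\zeta-cyh_\eta)/D,\qquad|\omega|\le2\sigma\|h\|,\qquad y''(h,h)=-2ch_\eta\omega/D.$$

By (3.2) the first derivative of $Na\chi(y/y_0)$ in the direction $h$ is $O(\Lambda^{-2}|\omega|)$, and the second is $O(\Lambda^{-2}|\omega|\|h\|)$. Hence $\Psi$ is tame for large $\Lambda$.

By symmetry we may assume $y\ge y_0$. At such a point $\Psi$ agrees to second order with $(y,a(\eta-N))$. The predictor minimises

$$(y+\omega)^2+a^2(\eta-N+h_\eta)^2+a^2\|h\|^2 .$$

Let $\tilde\omega=y'\tilde h$. Comparison with $h=(-\zeta,0)$ gives $|y+\tilde\omega|\le(N+2)a\le y$ for large $\Lambda$. Thus $-2y\le\tilde\omega\le0$.

The vector $(\nu,1)$ with $\nu=cy/\sigma\in(0,1)$ lies in the kernel of $y'$. We differentiate the functional in this direction and use $\tilde h_\zeta=D\tilde\omega/\sigma+\nu\tilde h_\eta$. The result is

$$(2+\nu^2)\tilde h_\eta=N-\eta-\nu D\tilde\omega/\sigma\ge24/c.$$

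Therefore $P:=c\tilde h_\eta/(2D)\ge2$.

The corrector minimises $\ell^2+a^2(\eta-N+h_\eta)^2+\alpha_2\|h\|^2$, where

$$\ell=y-(P-1)\omega+\beta h_\eta,\qquad\beta=-c\tilde\omega/(2D)\in[0,cy/D].$$

Its normal equations are

$$\alpha_2h_\zeta=(P-1)\sigma\ell/D,\qquad\alpha_2h_\eta=-\big((P-1)cy/D+\beta\big)\ell+a^2(N-\eta-h_\eta).$$

Suppose that the new point lies in the disc and that $\omega\le0$. Then $|h_\eta|\le2$, so $\ell\ge y/2$. It follows that

$$\alpha_2D\omega=\sigma\alpha_2h_\zeta-cy\,\alpha_2h_\eta\ge y\big(\sigma^2/4-c(N+1)a^2\big).$$

By (3.2) the right hand side is positive for large $\Lambda$, a contradiction. Hence $\omega>0$, and $y_+-y=D\omega/(D+ch_\eta)>0$. $\square$

If $\zeta_0<1$, the iteration started at $(\zeta_0,0)$ fails. Since $R\le1$ in any case, we have for all parameters

$$R(\alpha_1,\alpha_2)\le\Lambda\sqrt{a/b}. \tag{3.3}$$

This is the required bound as long as $\alpha_2$ is not small.

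## 4 A chain of overshoots

We now realise the recursion (2.2) by polynomials. As in the worst case constructions of optimisation theory [8], each step activates one new coordinate. In this section $b\le c$, and we treat two cases together:

$$\text{(LM)}\quad\alpha_1=\infty,\ \ \alpha_2=a^2=b^2,\qquad\qquad\text{(SD)}\quad\alpha_1=a^2\le\alpha_2=b^2 .$$

A *chain of length $k$* is a map $\Phi$ of the variables $\xi_0,\dots,\xi_k$ with the components

$$H_0=c\xi_0,\qquad H_{j+1}=c(s_j-H_j)\xi_{j+1},\qquad G_{j+1}=a\xi_{j+1}+c\theta_jH_j\xi_j\qquad(0\le j<k), \tag{4.1}$$

where $0<s_j\le1$ and $|\theta_j|\le1$. We write $H_j=\mu_j\xi_j$, with $\mu_0=c$ and $\mu_{j+1}=c(s_j-H_j)$.

Every chain is tame. Indeed, on the unit ball $|H_j|\le1$ and $|\mu_j|\le2c$. The derivatives $d_j=H_j'h$ and $w_j=H_j''(h,h)$ satisfy $d_0=ch_0$, $w_0=0$ and

$$d_{j+1}=\mu_{j+1}h_{j+1}-c\xi_{j+1}d_j,\qquad w_{j+1}=-2cd_jh_{j+1}-c\xi_{j+1}w_j. \tag{4.2}$$

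Thus $(1-c)\|d\|\le2c\|h\|$ and $(1-c)\|w\|\le2c\|d\|\|h\|$. Also

$$G_{j+1}'h=ah_{j+1}+c\theta_j(\xi_jd_j+H_jh_j),\qquad G_{j+1}''(h,h)=c\theta_j(2d_jh_j+\xi_jw_j).$$

Hence $\|\Phi'\|\le5c$ and $\|\Phi''(h,h)\|\le5c\|h\|\|d\|\le5c\|h\|\|\Phi'h\|$.

The same estimates apply when the component $H_k$, $k\ge1$, is omitted. One more differentiation bounds $\Phi'''$ independently of $k$. The components $H_0,G_1,\dots,G_k$ form a triangular system, so $\Phi$ and all $\Phi'[x]$ are injective.

Start the iteration at $x_0=(R_0,0,\dots,0)$. We say that a chain of length $k$ *reaches the state* $(e,s)$, where $e$ and $s$ are positive numbers, if $x_0,\dots,x_k\in U$ and the following conditions hold.

(i) At $x_k$ we have $\xi_k=e$, $H_k=s$, $\|x_k\|\le2e$, $\|\Phi\|\le2s$, and $\mu_j\ge s/(3e)$ for all $j\le k$.

(ii) For $j<k$ we have $s_j\ge s$. At $x_j$ we have $\xi_k=0$, and either $\mu_k$ or the last component of the predictor vanishes.

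The chain of length zero reaches the state $(R_0,cR_0)$.

Given a state, we *extend* the chain by one variable, choosing $s_k=s$ and some $\theta_k=\theta$. Below, $\Phi$, $A=\Phi'$ and $H_k'$ refer to the old chain and are evaluated at $x_k$ unless an argument is shown. Steps for the extended chain are written $(h,t)$ with $t\in\mathbb R$. We let $M\ge100$ be a large absolute constant, on which the implied constants do not depend.

**Lemma 4.1** *Let a chain reach a state with $e\le1/M$ and $s\ge a$. The extension leaves the first $k$ steps and their predictors unchanged, apart from an appended zero. At $(x_k,0)$, the Tikhonov solution $(v,p)$ of the linearised equation with parameter $a^2$ satisfies*

$$\|\Phi+Av\|=O(es),\qquad\|x_k+v\|=O(e^2),\qquad p=\frac{c\theta es}{2a}\big(1+O(e)\big). \tag{4.3}$$

**Proof:** At $(x_j,0)$ with $j<k$ we have $\xi_k=H_k=0$ and $H_k'h=\mu_kh_k$. The two new components vanish there, and their linearisations are $\mu_{k+1}t$ and $at$. Hence the predictor is $(\tilde h,0)$, where $\tilde h$ is the old one.

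The second derivatives of the new components, applied to $(\tilde h,0)$ and $(h,t)$, are $-c(H_k'\tilde h)t$ and $2c\theta\mu_k\tilde h_kh_k$. The latter vanishes by (ii). The new rows of the corrector equation are therefore homogeneous and involve only $t$. So $t=0$ and $h$ is unchanged.

At $x_k$, the first recursion in (4.2) and condition (i) give

$$\|h\|\le\frac{4e}{s}\|Ah\|\qquad\text{for all }h. \tag{4.4}$$

At $(x_k,0)$ the component $H_{k+1}$ vanishes together with its gradient. With $Q=c\theta H_k\xi_k$, the pair $(v,p)$ thus minimises

$$\|\Phi+Ah\|^2+(at+Q+Q'h)^2+a^2(\|h\|^2+t^2).$$

Here $Q=c\theta es$, and $Q'h=c\theta(eH_k'h+sh_k)=O(|\theta|e\|Ah\|)$ by (4.4).

Condition (1.4) gives $\|\Phi-Ax_k\|\le4es$. Comparison with $(-x_k,0)$ now shows that the minimum is $O(e^2s^2)$. This proves the first estimate in (4.3), and (4.4) gives the second. In particular

$$H_k'v=-s(1+O(e)),\qquad v_k=-e(1+O(e)). \tag{4.5}$$

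Minimisation in $t$ yields $p=-(Q+Q'v)/(2a)$, and the third estimate follows. $\square$

In case (LM) the pair $(v,p)$ is the next step. In case (SD) it is the predictor. The rows of the corrector's least squares problem which belong to $\Phi$, $G_{k+1}$ and $H_{k+1}$ are then

$$\Phi+T_0h,\qquad at+\gamma(h),\qquad-\tfrac c2\big(tH_k'v+pH_k'h\big), \tag{4.6}$$

where $T_0=A+\frac12\Phi''(v,\cdot)$ and $\gamma(h)=Q+Q'h+\frac12Q''(v,h)$. We have $\|v\|=O(e)$ and $\|Av\|=O(s)$, and

$$Q''(v,h)=c\theta\big(h_kH_k'v+v_kH_k'h+eH_k''(v,h)\big).$$

Hence (2.3) and (4.4) give

$$\|T_0h-Ah\|=O(e\|Ah\|),\qquad\gamma(h)=O\big(|\theta|e(s+\|Ah\|)\big). \tag{4.7}$$

**Lemma 4.2** *Let $M$ be sufficiently large. Suppose that a chain reaches a state with $e\le1/M$ and $s\ge Mb$, and let*

$$Me\le q\le\min\{ces/(2a),\,4\}.$$

*Then there is an extension for which the last coordinate $e_+$ of $x_{k+1}$ lies in $[q/2,2q]$. If $q\le1/5$, this extension reaches a state $(e_+,s_+)$ with $s_+\ge cse_+/2$.*

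**Proof:** Take $|\theta|=2aq/(ces)$, so that $|p|=q(1+O(e))$. We claim that the step $(h,t)$ at $(x_k,0)$ satisfies

$$\|\Phi+Ah\|=O(qs/M),\qquad t=\pm p\,(1+O(1/M)), \tag{4.8}$$

with the plus sign in case (LM) and the minus sign in case (SD).

In case (LM) this follows from Lemma 4.1. In case (SD) we compare with $(v,-p)$, which annihilates the third row of (4.6). At this pair the other rows are $O(es)$ and the penalty term is $O(b^2q^2)$. At the minimiser every row is therefore $O(es+bq)=O(qs/M)$.

By (4.7) the first row now gives $\|Ah\|=O(s)$ and the first part of (4.8). In particular $H_k'h=-s(1+O(1/M))$. The third row and (4.5) then give the second part.

Choose the sign of $\theta$ so that $e_+=t>0$. For large $M$ we have $t\in[q/2,2q]$.

Now let $q\le1/5$. By (4.4) and (4.8), $\|x_k+h\|=O(eq/M)$. Hence $\|x_{k+1}\|\le2t<1$ and $\|h\|=O(e)$. By (1.4),

$$\|\Phi(x_k+h)\|\le\|\Phi+Ah\|+2\|h\|\|Ah\|=O(qs/M).$$

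Since $s_j\ge s$, it follows that at $x_{k+1}$ all $\mu_j$ are at least $cs/2$, while $\mu_{k+1}\le3cs/2$. Thus $s_+=\mu_{k+1}t$ satisfies $cst/2\le s_+\le s$, and $\mu_j\ge s_+/(3e_+)$ for all $j$.

Furthermore $G_{k+1}(x_{k+1})=O(qs/M)$. The full residual is therefore at most $2s_+$ for large $M$, and (i) holds. Condition (ii) follows from Lemma 4.1 for $j<k$, and from $\mu_{k+1}(x_k)=0$ for $j=k$. $\square$

## 5 Joining the examples

When $a$ is much smaller than $b$, the residual can fall below $Mb$ before the chain has left $U$. We then steer the iteration into the region $|y|\ge y_0$ of section 3. This requires changing the second derivative at one point. The necessary tool is proved in the appendix.

**Lemma 5.1** *Let $F$ be tame, let $x\in U\setminus\{0\}$, and let $F'[x]$ be injective. Let $B$ be a symmetric bilinear map with $\|B(h,h)\|\le\frac16\|h\|\|F'[x]h\|$. Then $F$ can be altered in an arbitrarily small neighbourhood of $x$ to a smooth map in $\mathcal F$ which has the same value and first derivative at $x$ and has second derivative $B$ there. This can be done at finitely many points simultaneously.*

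**Lemma 5.2** *Let $M$ be sufficiently large. There is a constant $\Gamma\ge M$, depending only on $M$, with the following property. Suppose that a chain started at $(R_0,0,\dots,0)$ reaches a state with*

$$e\le1/M,\qquad\tfrac12cMbe\le s<Mb,\qquad s\min\{es/a,1\}\ge\Gamma\sqrt{ab}.$$

*Then $R(\alpha_1,\alpha_2)\le R_0$.*

**Proof:** The assumptions give $s\ge a$ and $\sqrt{a/b}\le M/\Gamma$. For large $\Gamma$ we are therefore in case (SD), and $\zeta_0\le1$. Put

$$q=\min\{ces/(2a),1/M\},\qquad\theta=2aq/(ces).$$

Extend the chain, omit the component $H_{k+1}$, and form the direct product with $\Psi$. The resulting map $F=(\Phi,G_{k+1},\Psi)$ is tame.

The proof of Lemma 4.1 is unaffected by the omission. The iterates up to index $k$ are thus $(x_j,0,0,0)$. At $\bar x=(x_k,0,0,0)$ the derivative is injective, and the predictor is $(v,p,0,0)$ with $p=q(1+O(e))$.

Add the quadratic form $2c\,tH_k'h$ to the second derivative of the component $y$ at $\bar x$. Lemma 5.1 permits this, since $\frac18+2c\le\frac16$. We make the alteration in a closed ball which contains neither an earlier iterate nor a point with $|y|\ge y_0$.

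The corrector $(h,t,h_\zeta,h_\eta)$ at $\bar x$ now has the rows

$$\Phi+T_0h,\qquad at+\gamma(h),\qquad\ell:=\sigma h_\zeta+mt+\tfrac c2pH_k'h,\qquad ah_\eta,$$

where $m=\frac c2H_k'v=O(s)$. Clearly $h_\eta=0$. Comparison with $(v,0,0,0)$ shows that every row is $O(es+qs+be)=O(s/M)$. By (4.7),

$$H_k'h=-s(1+O(1/M)),\qquad\gamma(h)=O(\theta es)=O(aq).$$

The normal equations for $h_\zeta$ and $t$ read

$$b^2h_\zeta=-\sigma\ell,\qquad(a^2+b^2)t=-m\ell-a\gamma(h).$$

Inserting them in the definition of $\ell$ gives

$$\Big(1+c^2+\frac{m^2}{a^2+b^2}\Big)\ell=\frac c2pH_k'h-\frac{ma\gamma(h)}{a^2+b^2}=-\frac c2qs\Big(1+O\Big(\frac1M\Big)+O\Big(\frac{a^2}{b^2}\Big)\Big).$$

The factor on the left is $O(M^2)$, because $s<Mb$. For large $M$ and $\Gamma$ we conclude that

$$|h_\zeta|=c|\ell|/b\ge c'qs/(M^2b)$$

with an absolute constant $c'>0$. Since $qs\ge\min\{c/2,1/M\}\,\Gamma\sqrt{ab}$, a sufficiently large $\Gamma$ ensures $|h_\zeta|\ge\zeta_0$.

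The next iterate thus has $|y|\ge y_0$. At such points $F$ is an unaltered product. By Lemma 3.1 the inequality persists for as long as the iterates stay in $U$, so the iteration fails. $\square$

**Proof of Theorem 2.1.** The lower bound is Theorem 2.2 a) with $\tau=2$.

For the upper bound fix $M$ and $\Gamma$ as above. If $b>1/M$, then (3.3) and $\rho\ge\rho_0=\sqrt{ab}$ give $R\le M\Lambda\rho$.

Let $b\le1/M$, and consider first the cases (LM) and (SD). Put $R_0=\lambda\rho/c$, where $\lambda\ge\Gamma$ is a large absolute constant. We may assume $R_0\le1/M$, since otherwise $R\le1\le M\lambda\rho/c$. We shall show that $R\le R_0$.

Start (2.2) at $t=\rho$. Since $\rho\ge\rho_k$, we have $S_k\ge\sqrt{ab}$ for every $k$. The initial state $(R_0,\lambda\rho)$ satisfies, with $k=0$,

$$\lambda E_k\le e\le1/M,\qquad s\ge\lambda S_k,\qquad s\ge\tfrac12cMbe. \tag{5.1}$$

For any state satisfying (5.1), put $q^*=ces/(2a)$. Then $s\ge\lambda a$, so $q^*\ge Me$ for large $\lambda$. Since $E_kS_k^2/a=S_{k+1}$, we also have

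$$s\min\{es/a,1\}\ge\lambda\sqrt{ab}. \tag{5.2}$$

As long as $s\ge Mb$ and $q^*\le1/(2M)$, apply Lemma 4.2 with $q=q^*$. For $\lambda\ge4/c$ it gives

$$e_+\ge\tfrac c4\lambda^2E_{k+1}\ge\lambda E_{k+1},\qquad s_+\ge\tfrac c2se_+\ge\tfrac c2\lambda^2S_{k+1}\ge\lambda S_{k+1}.$$

Also $e_+\le1/M$ and $s_+\ge\frac12cMbe_+$. Thus (5.1) is preserved. Each step multiplies $e$ by at least $M/2$, so the procedure ends. There are three possibilities.

1. If $s<Mb$, then Lemma 5.2 applies by (5.1) and (5.2).

2. If $s\ge Mb$ and $q^*\ge4$, then Lemma 4.2 with $q=4$ produces an iterate of norm at least two.

3. If $s\ge Mb$ and $1/(2M)<q^*<4$, then $e\le8/(c\lambda)\le1/(2M^2)$. So Lemma 4.2 applies with $q=1/(2M)$. The new state has
$$\frac1{4M}\le e_+\le\frac1M,\qquad s_+\ge\frac{c\lambda}{8M}\sqrt{ab},\qquad s_+\ge\tfrac12cMbe_+ .$$
For large $\lambda$ this gives $s_+\ge\Gamma\sqrt{ab}$ and $ce_+s_+/(2a)\ge4$. If $s_+<Mb$ we apply Lemma 5.2, and otherwise Lemma 4.2 with $q=4$.

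In every case $R\le R_0$. If $a=b$, all these states have $s\ge\Gamma b\ge Mb$. Lemma 5.2 is then not used, and the example is a chain whose iterates leave $U$.

There remains the case $b\le1/M$ and $\alpha_2<\alpha_1<\infty$, in which again $a=b$. Take the chain just found for (LM). Its iterates in $U$ are distinct and nonzero. By Lemma 5.1 we can make the second derivative vanish at all of them. Then $T=A$ at these points, so the second degree method follows the same path and leaves $U$. $\square$

## 6 Some consequences

Formula (2.1) describes what is gained by regularising the two stages differently. Let $\alpha_1\le1$ and $\alpha_2=\alpha_1^t$ with $0\le t\le1$. The radius then has the order $\alpha_1^{\kappa(t)}$, where

$$\kappa(t)=\inf_{k\ge0}\frac{2f_{2k+1}-1+t}{4f_{2k+2}}.$$

Because $f_{2k+1}f_{2k+4}-f_{2k+2}f_{2k+3}=1$, the terms with indices $k$ and $k+1$ cross at $t=1-2/f_{2k+3}$. Hence $\kappa$ is strictly increasing and consists of infinitely many linear pieces. It equals $(3+t)/12$ on $[0,\frac35]$ and $(9+t)/32$ on $[\frac35,\frac{11}{13}]$. It reaches $(\sqrt5-1)/4$ only at $t=1$.

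This gives a worst case counterpart to the observation in [4] about weakly regularised predictors. To cover a ball of small radius $R_0$, the stationary Levenberg–Marquardt method needs a parameter of order at least $R_0^{1+\sqrt5}$. A predictor followed by a corrector with $\alpha_2=1$ needs only the order $R_0^4$.

There are two limits to this gain. A fixed ratio $\alpha_2/\alpha_1$ changes $\rho$ only by a bounded factor. Also, $\rho$ is nondecreasing in $a$, so that $R(\alpha_1,\alpha_2)=O(R(\infty,\alpha_2))$. On the class $\mathcal F$, the second derivative therefore never enlarges the order of the radius beyond that of the first degree method with the corrector's parameter.

The exponent $(\sqrt5-1)/4$ is also attained by a single ill-posed problem.

**Corollary 6.1** *There is an injective compact operator $F\in\mathcal F$ on the unit ball of $\ell^2$, with Lipschitz continuous second derivative, whose own radius of convergence $R_F(\alpha)$ satisfies*

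$$\limsup_{\alpha\to0}\frac{\log R_F(\alpha)}{\log\alpha}=\frac{\sqrt5-1}4 .$$

*This holds both for $\alpha_1=\alpha_2=\alpha$ and for $\alpha_1=\infty$, $\alpha_2=\alpha$.*

**Proof:** For each large $j$ and each of the two methods, take the chain from section 5 for the parameter $j^22^{-j}$ and multiply it by $1/j$. The scaled chain has the same iterates for the parameter $2^{-j}$. Let $F$ be the direct sum of all these maps.

The bounds of section 4 are uniform in the length of the chain. Hence $F''$ is Lipschitz continuous, and $F\in\mathcal F$ by Lemma 2.3. Every summand is injective, and the factors $1/j$ make $F$ compact.

An iteration started in one summand stays in it. Therefore $R_F(2^{-j})=O\big((j^22^{-j})^{(\sqrt5-1)/4}\big)$. Theorem 2.2 supplies the opposite estimate for all $\alpha\le1$. $\square$

For unequal finite parameters, our examples may use cut-off functions whose third derivatives are not uniformly bounded. We have not determined whether a fixed Lipschitz constant for $F''$ enlarges the radius in that range. We also make no claim that the noise restriction in Theorem 2.2 b) is optimal.

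## Appendix: Proof of Lemma 5.1

We use the standard logarithmic cut-off. Choose a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Put

$$\varphi_n(u)=\psi\big(-n^{-1}\log\|u-x\|\big),\qquad\varphi_n(x)=1.$$

This function equals one near $x$ and vanishes for $\|u-x\|\ge\exp(-n)$. Its derivatives satisfy

$$\|u-x\|\,\|\varphi_n'(u)\|+\|u-x\|^2\|\varphi_n''(u)\|=O(1/n).$$

Define

$$F_n(u)=F(u)+\tfrac12\varphi_n(u)\,(B-F''[x])(u-x,u-x).$$

Then $F_n$ has the required value and derivatives at $x$. Uniformly on the ball $\|u-x\|\le\exp(-n)$ we have, as $n\to\infty$,

$$F_n'[u]=F'[x]+o(1),\qquad F_n''[u]=(1-\varphi_n(u))F''[x]+\varphi_n(u)B+o(1).$$

The convex combination on the right, applied to $(h,h)$, is bounded by $\frac16\|h\|\|F'[x]h\|$. Since the dimension is finite, the injective map $F'[x]$ is bounded below. For large $n$ we therefore have on this ball

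$$\|F_n''[u](h,h)\|\le\tfrac14\|h\|\,\|F_n'[u]h\|,\qquad\|F_n'[u]\|\le1 .$$

Elsewhere $F_n=F$, and in particular $F_n(0)=0$. Lemma 2.3 b) gives $F_n\in\mathcal F$. For several points we use disjoint balls. $\square$

## References

[1] J. BAUMEISTER, B. KALTENBACHER AND A. LEITÃO, *On Levenberg–Marquardt–Kaczmarz iterative methods for solving systems of nonlinear ill-posed equations,* Inverse Probl. Imaging **4** (2010), pp. 335–350.

[2] M. HANKE, *A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems,* Inverse Problems **13** (1997), pp. 79–95.

[3] M. HANKE, A. NEUBAUER AND O. SCHERZER, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems,* Numer. Math. **72** (1995), pp. 21–37.

[4] F. HETTLICH AND W. RUNDELL, *A second degree method for nonlinear inverse problems,* SIAM J. Numer. Anal. **37** (2000), pp. 587–620. Numbering refers to the preprint of November 1998.

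[5] B. KALTENBACHER, *An iteratively regularized Gauss–Newton–Halley method for solving nonlinear ill-posed problems,* Numer. Math. **131** (2015), pp. 33–57.

[6] B. KALTENBACHER, *A convergence rates result for an iteratively regularized Gauss–Newton–Halley method in Banach space,* arXiv:1409.5655 (2014).

[7] A. LEITÃO, D.A. LORENZ, J.C. RABELO AND M. WINKLER, *On inertial Levenberg–Marquardt type methods for solving nonlinear ill-posed operator equations,* arXiv:2406.07044 (2024).

[8] A.S. NEMIROVSKY AND D.B. YUDIN, *Problem Complexity and Method Efficiency in Optimization,* Wiley, New York, 1983.
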